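# A Euclidean Normal Form for Every Orbit: Equivariant Networks for Arbitrary Algebraic Matrix Groups by Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lightweight equivariant networks rely on an invariant norm, and most matrix groups have none. The Kempf–Ness theorem supplies a data-dependent substitute by minimizing the Euclidean norm over the orbit of the input. But this requires the group to be reductive and the orbit to be closed. We remove both requirements. For every real algebraic matrix group $G$ and every tensor input, we find a point of the orbit that is unique up to a maximal compact subgroup $K$. The construction takes at most $\dim G$ rounds of linear algebra and geodesically convex optimization. Its output has a certificate that can be checked in polynomially many arithmetic operations. Used as a normalization layer, it turns any $K$-equivariant network into one that is exactly $G$-equivariant on all inputs. If the base architecture is universal, the result approximates every measurable equivariant function under every data distribution. The construction also reduces tensor isomorphism under general linear groups to tensor isomorphism under orthogonal or unitary groups.

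## 1. Introduction

Equivariant networks for compact groups are well understood. One can average over the group, Euclidean norms are invariant, and equivariant polynomials are universal (Yarotsky, 2022). Many symmetries in physics and vision are not compact, including the Lorentz, Poincaré, Galilean and affine groups.

Finzi et al. (2021) therefore proposed networks for arbitrary matrix groups, and Basu et al. (2024) gave a much cheaper design, G-RepsNet. For continuous groups, its layers add and multiply tensors. The group enters only through an invariant function that plays the role of a norm, and universality is shown for orthogonal groups with vector inputs.

But for a general group no suitable function is available. Every continuous $GL(d)$-invariant function of vectors is constant. More generally, a continuous invariant cannot distinguish an orbit from the orbits in its boundary. Minimizing the norm over the orbit fails for the same reason: the minimum is attained only in the boundary, where information has been lost.

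We show that the failure of this minimization can itself be used. When an orbit is not closed, its volume element collapses along a unique steepest direction, and that direction selects a smaller group. Alternating this step with norm minimization and linear elimination normalizes every orbit. Our contributions are as follows.

1. We prove a Kempf–Ness theorem for all orbits of all real algebraic groups. Two inputs are $G$-equivalent if and only if their normal forms are $K$-equivalent. The normal form is found by linear algebra and at most $2(d+1)\dim G$ convex programs (Thm. 1).
2. We show that normal forms have certificates of polynomial size, checked without any optimization (Thm. 2).
3. We obtain exactly equivariant universal networks for every algebraic matrix group and all input and output tensor types (Thm. 3). Algebraicity cannot be dropped, and continuity cannot be required (Prop. 4).
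4. We apply the construction to point sets, images and tensor isomorphism (§5).

We count convex programs as primitives and do not bound the time needed to solve them.

## 2. Related Works

**Representation-based methods.** EMLPs (Finzi et al., 2021), scalar-based models (Villar et al., 2021) and G-RepsNets (Basu et al., 2024) build features from invariant tensors and norms. For noncompact groups, such models can have more symmetry than intended. Hume et al. (2026) document this for Lorentz networks. Our networks distinguish any two orbits.

**Canonicalization.** Frames and canonical forms make a base model equivariant (Puny et al., 2022; Kaba et al., 2023), often at the price of continuity (Dym et al., 2024). For noncompact groups, existing constructions treat particular actions (Lin et al., 2024), assume a homogeneous factor in the input (García-Castellanos et al., 2026), or minimize a generally nonconvex energy (Shumaylov et al., 2025). The bare existence of orbit representatives follows from semialgebraic choice, which gives neither convexity nor short certificates.

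**Geometric invariant theory.** For closed orbits of reductive groups, Thm. 1 is due in essence to Kempf & Ness (1979) and Richardson & Slodowy (1990). Kempf (1978) and Ness (1984) developed the steepest directions that we use. The closest precedents for iterating them are the stratifications of Kirwan (2005) and Bérczi et al. (2018), and the refined filtrations of Ibáñez Núñez (2023). Moment map descriptions of nonreductive quotients are known under stability hypotheses (Greb & Miebach, 2018; Bérczi & Kirwan, 2024). To our knowledge, none of these works gives a convex or efficiently certifiable normal form for every orbit of every real algebraic group. Our scheme of fixing one layer and passing to its stabilizer follows Belitskii's algorithm for matrix problems (Sergeichuk, 2000).

**Orbit problems.** Geodesically convex optimization is the basis of scaling algorithms (Bürgisser et al., 2019) and of the minimal canonical form of a tensor network (Acuaviva et al., 2023). These methods reduce the intersection of orbit *closures* to a problem for a compact group. We obtain such a reduction for the orbits themselves.

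## 3. Group and Representation Theory

Some standard facts are collected in §A. An **algebraic matrix group** is a finite-index subgroup of a subgroup of $GL(d,\mathbb R)$ defined by polynomial equations, where $d\ge2$. This includes all compact matrix groups and all groups named in §1. We write $\mathfrak g$ for the Lie algebra of $G$, $G^\circ$ for its identity component, and $G_x$ for the stabilizer of $x$.

A **tensor representation** is a finite direct sum of spaces $(\mathbb R^d)^{\otimes p}\otimes(\mathbb R^{d*})^{\otimes q}$ with the Frobenius inner product. On it, transposes act as adjoints and nilpotent matrices act nilpotently. An input in any other rational representation $\rho$ becomes a vector input if we replace $G$ by the group of matrices $\mathrm{diag}(g,\rho(g))$. We write $E\ominus E'$ for the orthogonal complement of $E'$ in $E$.

A closed matrix group $L$ is **self-adjoint** if $L=K_L\exp(\mathfrak l_{\rm sym})$. Here $K_L=L\cap O(d)$, and $\mathfrak l_{\rm sym}$ consists of the symmetric matrices in $\mathfrak l$. By Mostow (1955; 1956), after a change of basis every algebraic matrix group has the form
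$$G=L_0\ltimes\exp(\mathfrak u_0),$$
where $L_0$ is algebraic and self-adjoint, and $\mathfrak u_0$ is a Lie algebra of nilpotent matrices. We assume $G$ is given in this form, with bases of $\mathfrak l_0$ and $\mathfrak u_0$. Then $K=L_0\cap O(d)$ is a **maximal compact subgroup**, and $G=KG^\circ$.

Let a connected self-adjoint group $S$ act on a Euclidean space, with transposes acting as adjoints. The **moment** of $w\ne0$ is the element $m(w)\in\mathfrak s_{\rm sym}$ defined by
$$\langle m(w),p\rangle=\langle pw,w\rangle/\|w\|^2\qquad(p\in\mathfrak s_{\rm sym}).$$
We call $w$ **balanced** if $m(w)=0$. For $p\in\mathfrak s_{\rm sym}$, the **slope** $\sigma_w(p)$ is the largest eigenvalue of $p$ in whose eigenspace $w$ has a nonzero component. We denote that component by $w^p$.

**Lemma 1** (Birkes, 1971; Richardson & Slodowy, 1990; in this generality, Böhm & Lafuente, 2017, Thm. 1.1). *The orbit $Sw$ is closed if and only if it contains a balanced vector. The balanced vectors in an orbit are exactly its vectors of least norm. If $Sw$ is not closed, there is $p\in\mathfrak s_{\rm sym}$ such that $\lim_{t\to\infty}e^{tp}w$ exists and has a closed orbit.*

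## 4. Architecture

The network first normalizes its input (§4.2) by means of two convex programs (§4.1). It then applies a $K$-equivariant base model and undoes the normalization (§4.3). The main theorems are stated in §4.4.

### 4.1 Two Convex Programs

The function $f_w(s)=\log\|sw\|$ is geodesically convex on the nonpositively curved space $K_S\backslash S$. Its asymptotic slope along the ray $e^{tp}$ is $\sigma_w(p)$. We use two forms of the problem of minimizing it.

- $\mathrm{Min}(w)$ returns a minimizer of $f_w$, or reports that there is none.
- $\mathrm{Ray}(w)$ is used when some slope is negative. It returns the unit vector $\lambda\in\mathfrak s_{\rm sym}$ of least slope.

Both can be approached by gradient descent (Bürgisser et al., 2019; Hirai & Sakabe, 2024).

A vector $y$ may admit neither a minimizer nor a negative slope. To handle this, define
$$A_y:\mathfrak s\to Y,\quad \xi\mapsto\xi y,\qquad r=\operatorname{rank}A_y,\qquad \omega(y)=\textstyle\bigwedge^rA_y\in\bigwedge^r\mathfrak s^*\otimes\bigwedge^rY,$$
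where $Y$ is the representation containing $y$. We call $\omega(y)$ the **volume element** of the orbit. It is nonzero and satisfies $\omega(sy)=s\,\omega(y)$.

The tensor $\omega(y)$ never has to be stored. Indeed, $f_{\omega(y)}(s)$ is the sum of the logarithms of the nonzero singular values of $A_{sy}$. Its gradient is also given by linear algebra (§D).

**Lemma 2.** *The orbit $Sy$ is not closed if and only if, for some $p\in\mathfrak s_{\rm sym}$, the limit $y_\infty=\lim_{t\to\infty} e^{tp}y$ exists and $\dim\mathfrak sy_\infty<\dim\mathfrak sy$. In that case $\sigma_{\omega(y)}(p)<0$.*

Thus, whenever $\mathrm{Min}(y)$ fails, $\mathrm{Ray}(\omega(y))$ applies.

For $\lambda\in\mathfrak s_{\rm sym}$, let $P_\lambda\subset S$ be the connected group whose Lie algebra is the sum of the nonpositive eigenspaces of $\operatorname{ad}\lambda$. Then $S=K_SP_\lambda$. The next lemma is a real form of results of Kempf (1978) and Ness (1984).

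**Lemma 3.** *Suppose that $w$ has a negative slope.*

*(a) There is a unique unit vector $\lambda$ of least slope.*

*(b) If $k\in K_S$ and $q\in P_\lambda$, then $\mathrm{Ray}(kqw)=k\lambda k^{-1}$.*

*(c) A unit vector $\lambda$ with $\sigma_w(\lambda)=-c<0$ equals $\mathrm{Ray}(w)$ if and only if $\|m(s\,(w^\lambda)^p)\|=c$ for some $p\in\mathfrak s_{\rm sym}$ and some positive definite $s\in S$.*

Both lemmas are proved in §B.

### 4.2 Tensor Normalization

The procedure maintains a **state** $(x,\mathfrak l,\mathfrak u)$ with the following parts.

- The point $x$ lies in the input representation $V$.
- $\mathfrak l\subset\mathfrak l_0$ is the Lie algebra of an algebraic group and is closed under transposition.
- $\mathfrak u\subset\mathfrak g$ is a Lie algebra of nilpotent matrices, normalized by $\mathfrak l$, with $\mathfrak l\cap\mathfrak u=0$.

Put $\mathfrak h=\mathfrak l+\mathfrak u$, and let $L$ and $H=L\exp(\mathfrak u)$ be the corresponding connected groups. The group $H$ consists of the transformations that remain to be fixed.

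Start from $(x,\mathfrak l_0,\mathfrak u_0)$ and $\gamma=I$. While $\mathfrak hx\neq0$, perform a **round**. A round produces $a\in H$ and a new state $(ax,\mathfrak l',\mathfrak u')$, and replaces $\gamma$ by $a\gamma$. When $\mathfrak hx=0$, output $\gamma$.

A round begins by computing the smallest $\mathfrak h$-stable subspace $N$ containing $\mathfrak hx$, together with the linear spans
$$N_2=\mathfrak uN\ \subset\ N_1=\mathfrak ux+\mathfrak uN\ \subset\ N .$$

**Shift.** If $N_1=N$, let $\pi$ be the orthogonal projection of $V$ onto $N\ominus N_2$. Solve the linear equation $\pi(x+\eta x)=0$ for $\eta\in\mathfrak u$. End the round with
$$a=e^\eta,\qquad\mathfrak l'=\mathfrak l,\qquad\mathfrak u'=\{\zeta\in\mathfrak u:\zeta x\in N_2\}.$$

If $N_1\ne N$, let $\pi$ instead be the orthogonal projection onto $N\ominus N_1$. Put
$$y=\pi x,\qquad Y=\operatorname{span}(Ly),\qquad \mathfrak s=\mathfrak l\ominus\mathfrak z, \tag{1}$$
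where $\mathfrak z$ is the space of symmetric central elements of $\mathfrak l$ that act on $Y$ as scalars. Then $L=S\times\exp(\mathfrak z)$. Moments and convex programs refer to this group $S$. Exactly one of the following four cases applies.

**Scale.** If $\mathfrak sy=0$, choose $a\in L$ with $\|ay\|=1$. End the round with $\mathfrak l'=\{\xi\in\mathfrak l:\xi y=0\}$ and $\mathfrak u'=\mathfrak u$.

**Balance.** If $\mathfrak sy\ne0$ and $Sy$ is closed, use $\mathrm{Min}(y)$ to choose $a\in L$ with $ay$ balanced. End the round with $\mathfrak l'=\{\xi\in\mathfrak l:\xi ay\in\mathbb R\,ay\}$ and $\mathfrak u'=\mathfrak u$.

In the two remaining cases $Sy$ is not closed, and we compute $\lambda=\mathrm{Ray}(\omega(y))$.

**Flag.** If $\lambda$ is not central in $\mathfrak l$, end the round with
$$a=I,\qquad\mathfrak l'=\{\xi\in\mathfrak l:[\lambda,\xi]=0\},\qquad\mathfrak u'=\mathfrak l_{<0}+\mathfrak u,$$
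where $\mathfrak l_{<0}$ is the sum of the negative eigenspaces of $\operatorname{ad}\lambda$ on $\mathfrak l$.

**Select.** If $\lambda$ is central in $\mathfrak l$, compose $\pi$ with the orthogonal projection onto the eigenspace of its largest nonzero eigenvalue on $Y$. Return to (1).

The choice of $a$ need not be unique. Our results hold for all permitted choices.

### 4.3 Neural Processing

Let $\gamma(x)$ be an output of the procedure, and call $\hat x=\gamma(x)x$ the **normal form** of $x$. Let $W$ be the output tensor representation. Take any $K$-equivariant **base model** $\phi:V\to W$ and define
$$F_\phi(x)=\gamma(x)^{-1}\,\Pi_{\hat x}\,\phi(\hat x). \tag{2}$$
Here $\Pi_{\hat x}$ is the orthogonal projection onto $\{v\in W:\mathfrak g_{\hat x}v=0\}$, which is found by linear algebra. For scalar outputs, (2) is simply $\phi(\hat x)$.

### 4.4 Properties

**Normal form.** Put $D=\dim V$. The following is our main result. It is proved in §C.

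**Theorem 1.** *Let $G$ be any algebraic matrix group and $V$ any tensor representation. On every $x\in V$, the procedure stops after at most $\dim G$ rounds. It uses at most $2(d+1)\dim G$ convex programs and $\mathrm{poly}(d,D)$ operations of linear algebra. If $\gamma$ is an output on $x$ and $\gamma'$ is an output on $gx$, where $g\in G$, then*
$$\gamma' g\,\gamma^{-1}\in K\,(G_{\gamma x})^\circ. \tag{3}$$
*In particular, $Gx=Gx'$ if and only if $K\hat x=K\hat x'$.*

Linear algebra here includes symmetric eigendecompositions and scalar powers.

The theorem supplies the missing norm. For a tensor $v$ fixed by $G_x^\circ$, put $\|v\|_x=\|\gamma(x)v\|$. By (3), this is independent of all choices and satisfies $\|gv\|_{gx}=\|v\|_x$. Every equivariant feature of $x$ is fixed by $G_x$, so all such features have a positive definite invariant norm.

**Certificates.** The correctness of a normal form can be checked without solving any optimization problem. The proof is in §D.

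**Theorem 2.** *There is a verifier that reads $x$, $\gamma$ and a certificate of $\mathrm{poly}(d,D)$ real numbers. It performs $\mathrm{poly}(d,D)$ arithmetic operations, comparisons and membership tests in $L_0$. It accepts only if $\gamma$ is a possible output on $x$. For every $x$, it accepts some $\gamma$ with some certificate.*

Consequently, $\gamma(x)$ can be chosen to be semialgebraic, and hence analytic on each of finitely many pieces of $V$.

**Equivariance and universality.** Call a family of continuous $K$-equivariant maps $V\to W$ **$K$-universal** if it approximates every such map uniformly on compact sets. The $K$-equivariant polynomials are an example (Yarotsky, 2022).

**Theorem 3.** *(a) The map $F_\phi$ is independent of the choices made in the procedure, and $F_\phi(gx)=gF_\phi(x)$ for all $g\in G$ and $x\in V$.*

*(b) Let $f:V\to W$ be a Borel $G$-equivariant map, let $\mathbb P$ be any Borel probability measure on $V$, and let $\varepsilon>0$. Every $K$-universal family contains a $\phi$ such that, with probability at least $1-\varepsilon$,*
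$$\|F_\phi(x)-f(x)\|\le\varepsilon\qquad\text{and}\qquad\sup_{g\in G}\|F_\phi(gx)-f(gx)\|_{gx}\le\varepsilon .$$

The data may be concentrated on degenerate configurations, and the target may be discontinuous. Part (a) is proved in §C and part (b) in §E. The next statement, also proved in §E, shows that two features of the theorem are unavoidable.

**Proposition 4.** *(a) If $G$ has a nonclosed orbit in $V$, no family of continuous invariant functions approximates all Borel invariant functions in probability under all distributions.*

*(b) For the nonalgebraic group $SL(2,\mathbb Z)$ acting on $\mathbb R^2$, no countable family of Borel invariant functions does so.*

For algebraic groups, Thm. 3 does provide a countable family: use a countable dense set of $K$-invariant polynomials.

## 5. Applications

### 5.1 Point Sets and Particle Systems

Suppose the input consists of $n$ tensors $x_1,\dots,x_n$ of each of several types. The procedure uses only the action of $GL(d)$ and the inner product. Its possible outputs $\gamma$ are therefore unchanged if we append zero tensors, or mix tensors of the same type by an orthogonal matrix.

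It follows that these outputs depend only on the operators $\sum_i x_ix_i^{T}$, one for each type. Forming them takes time linear in $n$. We can then run the procedure on a list with the same operators whose length is independent of $n$. Moreover, $F_\phi$ is permutation equivariant whenever $\phi$ is. For instance, a set network equivariant to $O(1)\times O(3)$ becomes Poincaré equivariant, for arbitrary tensor features.

As a small example, let the Lorentz group act on the momentum of a massless particle. Norm minimization would send this vector to zero. Our first round is a Flag step, which finds the boost along the direction of motion. The second is a Scale step, which gives the momentum Euclidean norm one.

### 5.2 Images

Let $G$ be an algebraic group of affine maps, written in homogeneous coordinates. Regard an image as a compactly supported finite signed measure $\nu$, on which $G$ acts by push-forward. It is determined by its moment tensors $x_j=\int v^{\otimes j}\,d\nu(v)$.

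Perform each round on the first moment that is moved by $\mathfrak h$. This index is constant on $H$-orbits, so the proof of Thm. 1 applies unchanged. After at most $\dim G$ rounds no moment is moved, and the image is normalized uniquely up to $K$. The image may have zero mass or degenerate second moments. The order of the moments needed depends on the image.

### 5.3 Tensor Isomorphism

Orthogonal and unitary tensor isomorphism reduce to tensor isomorphism under general linear groups (Chen et al., 2024; Lysikov & Walter, 2024; see also Chizewer et al., 2026). We obtain a reduction in the other direction.

**Corollary 5.** *Let $\mathbb F=\mathbb R$ or $\mathbb C$. Two tensors in $\mathbb F^n\otimes\mathbb F^n\otimes\mathbb F^n$ are equivalent under $GL(n,\mathbb F)^3$ if and only if their normal forms are equivalent under $O(n)^3$, respectively $U(n)^3$. Hence, if orthogonal or unitary non-isomorphism has certificates checkable in polynomially many real arithmetic operations and comparisons, so does general linear non-isomorphism over the same field.*

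*Proof.* Embed $GL(n,\mathbb F)^3$ as a group of real block matrices. The tensors form a summand of its third tensor power. Membership in the group is easy to test, so Thms. 1 and 2 apply. A certificate of non-isomorphism consists of two certified normal forms and a certificate that these are not $K$-equivalent. ∎

Similarly, applying Thm. 1 to structure constants gives every finite-dimensional real algebra a preferred inner product, unique up to automorphisms. This includes the nilpotent Lie algebras that admit no soliton metric in the sense of Lauret (2001).

## 6. Conclusion

Convex optimization and linear algebra reduce equivariance under any algebraic matrix group to equivariance under a compact group, without merging any two orbits. Architectures built on Euclidean norms therefore extend to all algebraic matrix groups.

Our statements assume exact arithmetic and exact solutions of the convex programs. We prove that the solutions can be verified in polynomial time, but not that they can be found in polynomial time as $d$ grows. We also give no bound on numerical conditioning near changes of orbit type.

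## References

- Acuaviva, A., Makam, V., Nieuwboer, H., Pérez-García, D., Sittner, F., Walter, M., and Witteveen, F. The minimal canonical form of a tensor network. *FOCS*, 2023.
- Basu, S., Lohit, S., and Brand, M. G-RepsNet: A fast and general construction of equivariant networks for arbitrary matrix groups. arXiv:2402.15413, 2024.
- Bérczi, G., Hoskins, V., and Kirwan, F. Stratifying quotient stacks and moduli stacks. In *Geometry of Moduli*, Springer, 2018.
- Bérczi, G. and Kirwan, F. Moment maps and cohomology of non-reductive quotients. *Invent. Math.* 235, 2024.
- Birkes, D. Orbits of linear algebraic groups. *Ann. of Math.* 93, 1971.
- Böhm, C. and Lafuente, R. Real geometric invariant theory. arXiv:1701.00643, 2017.
- Bridson, M. and Haefliger, A. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.
- Bürgisser, P., Franks, C., Garg, A., Oliveira, R., Walter, M., and Wigderson, A. Towards a theory of non-commutative optimization. *FOCS*, 2019.
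- Chen, Z., Grochow, J., Qiao, Y., Tang, G., and Zhang, C. On the complexity of isomorphism problems for tensors, groups, and polynomials III: actions by classical groups. *ITCS*, 2024.
- Chizewer, J., Everett, S., Mithal, D., and Qiao, Y. Random tensor isomorphism under orthogonal and unitary actions. arXiv:2603.27128, 2026.
- Dym, N., Lawrence, H., and Siegel, J. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
- Finzi, M., Welling, M., and Wilson, A. G. A practical method for constructing equivariant multilayer perceptrons for arbitrary matrix groups. *ICML*, 2021.
- García-Castellanos, A., Bellaard, G., Duits, R., Pelt, D., and Bekkers, E. Generalized reduction to the isotropy for flexible equivariant neural fields. arXiv:2603.08758, 2026.
- Greb, D. and Miebach, C. Hamiltonian actions of unipotent groups on compact Kähler manifolds. *Épijournal Géom. Algébrique* 2, 2018.
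- Hirai, H. and Sakabe, K. Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. *FOCS*, 2024.
- Hume, J., Bamberger, J., and Bronstein, M. Symmetry slippage in equivariant ML: creation, computation, and corrections. arXiv:2611.36912, 2026.
- Ibáñez Núñez, A. Refined Harder–Narasimhan filtrations in moduli theory. arXiv preprint, 2023.
- Kaba, S.-O., Mondal, A., Zhang, Y., Bengio, Y., and Ravanbakhsh, S. Equivariance with learned canonicalization functions. *ICML*, 2023.
- Kapovich, M., Leeb, B., and Millson, J. Convex functions on symmetric spaces, side lengths of polygons and the stability inequalities for weighted configurations at infinity. *J. Differential Geom.* 81, 2009.
- Kempf, G. Instability in invariant theory. *Ann. of Math.* 108, 1978.
- Kempf, G. and Ness, L. The length of vectors in representation spaces. *Lecture Notes in Math.* 732, 1979.
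- Kirwan, F. Refinements of the Morse stratification of the normsquare of the moment map. In *The Breadth of Symplectic and Poisson Geometry*, Birkhäuser, 2005.
- Knapp, A. *Lie Groups Beyond an Introduction*, 2nd ed. Birkhäuser, 2002.
- Lauret, J. Ricci soliton homogeneous nilmanifolds. *Math. Ann.* 319, 2001.
- Lin, Y., Helwig, J., Gui, S., and Ji, S. Equivariance via minimal frame averaging for more symmetries and efficiency. *ICML*, 2024.
- Lysikov, V. and Walter, M. Complexity theory of orbit closure intersection for tensors: reductions, completeness, and graph isomorphism hardness. arXiv preprint, 2024.
- Mostow, G. D. Self-adjoint groups. *Ann. of Math.* 62, 1955.
- Mostow, G. D. Fully reducible subgroups of algebraic groups. *Amer. J. Math.* 78, 1956.
- Ness, L. A stratification of the null cone via the moment map. *Amer. J. Math.* 106, 1984.
- Puny, O., et al. Frame averaging for invariant and equivariant network design. *ICLR*, 2022.
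- Richardson, R. W. and Slodowy, P. Minimum vectors for real reductive algebraic groups. *J. London Math. Soc.* 42, 1990.
- Sergeichuk, V. Canonical matrices for linear matrix problems. *Linear Algebra Appl.* 317, 2000.
- Shumaylov, Z., et al. Lie algebra canonicalization: equivariant neural operators under arbitrary Lie groups. *ICLR*, 2025.
- van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- Villar, S., Hogg, D., Storey-Fisher, K., Yao, W., and Blum-Smith, B. Scalars are universal. *NeurIPS*, 2021.
- Yarotsky, D. Universal approximations of invariant maps by neural networks. *Constr. Approx.* 55, 2022.
- Zimmer, R. *Ergodic Theory and Semisimple Groups*. Birkhäuser, 1984.

## A. Additional Background

We use the following standard facts (Knapp, 2002, Chs. I and VII; Bridson & Haefliger, 1999, Ch. II.10).

1. An algebraic matrix group closed under transposition is self-adjoint. A self-adjoint group commutes with the orthogonal projection onto any subspace that it preserves.
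2. Let $L$ be connected and self-adjoint, and let $\mathfrak z\subset\mathfrak l_{\rm sym}$ be a central subspace. Then $L=S\times\exp(\mathfrak z)$, where $S$ is connected and self-adjoint, has Lie algebra $\mathfrak l\ominus\mathfrak z$, and satisfies $K_S=K_L$.
3. Let $S$ be connected and self-adjoint, and let $\lambda\in\mathfrak s_{\rm sym}$. The identity component of the centralizer of $\lambda$ is self-adjoint. The Iwasawa decomposition gives $S=K_SP_\lambda$. For $q\in P_\lambda$, the elements $e^{t\lambda}qe^{-t\lambda}$ converge in $S$ as $t\to\infty$.
4. The space $K_S\backslash S$ is CAT(0). Its geodesics are $t\mapsto K_Se^{tp}s$, with speed $\|p\|$. Along them, $2f_w$ is the logarithm of a sum of exponentials with positive coefficients, so $f_w$ is convex.
5. A Lie algebra $\mathfrak u$ of nilpotent matrices has connected group $\exp(\mathfrak u)$. By Engel's theorem, $\mathfrak uN\ne N$ for every nonzero $\mathfrak u$-stable subspace $N$ of a tensor representation.

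## B. Proofs for the Convex Programs

*Proof of Lemma 2.* The dimension of $\mathfrak sy$ is constant on an orbit. So a limit at which it drops shows that the orbit is not closed.

Conversely, suppose that $Sy$ is not closed. Lemma 1 gives $p$ with $y_\infty\notin Sy$. By semicontinuity of rank, $\dim\mathfrak sy_\infty\le\dim\mathfrak sy$. Suppose equality holds.

The difference $y-y_\infty$ is a nonzero sum of eigenvectors of $p$ with negative eigenvalues. Let $v$ be its component of largest eigenvalue $-b$. Since the ranks agree, the subspaces $\mathfrak se^{tp}y$ converge to $\mathfrak sy_\infty$. They contain the vectors $e^{bt}pe^{tp}y$, which converge to $-bv$. Hence $v=\eta y_\infty$ for some $\eta\in\mathfrak s$. As $py_\infty=0$, we may take $\eta$ with $[p,\eta]=-b\eta$.

Replace $y$ by $e^{-\eta}y$. This preserves the orbit and the limit, and all eigenvalues occurring in $y-y_\infty$ are now less than $-b$. After finitely many repetitions we reach $y=y_\infty$, a contradiction.

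So the rank drops, and $e^{tp}\omega(y)=\bigwedge^rA_{e^{tp}y}\to0$. This means that $\sigma_{\omega(y)}(p)<0$. ∎

*Proof of Lemma 3.* Normalize $\|w\|=1$.

(a) We follow the convexity argument of Kapovich et al. (2009). We have $\sigma_w(p)=\sup_{t>0}f_w(e^{tp})/t$. So $\sigma_w$ is lower semicontinuous and attains a minimum $-c<0$ on the unit sphere.

Suppose that $\lambda_1\ne\lambda_2$ both attain it. The points $K_Se^{t\lambda_1}$ and $K_Se^{t\lambda_2}$ are at distance at least $t\|\lambda_1-\lambda_2\|$. Write their midpoint as $K_Se^{\tau_tp_t}$, with $\|p_t\|=1$ and $\tau_t\ge0$. The CAT(0) inequality gives $\tau_t\le\theta t$ for some constant $\theta\in(0,1)$.

By convexity, $f_w\le-ct$ at the midpoint. In particular, $\tau_t\to\infty$. Convexity also gives
$$f_w(e^{\tau p_t})\le-c\tau/\theta\qquad(0\le\tau\le\tau_t).$$
Any limit point of the $p_t$ therefore has slope at most $-c/\theta<-c$, a contradiction.

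(b) Fact 3 shows that for every $p\in\mathfrak s_{\rm sym}$, $k\in K_S$ and $q\in P_p$,
$$\sigma_{kqw}(kpk^{-1})=\sigma_w(p). \tag{4}$$
Since $S=K_SP_p$, the least slope is constant on $Sw$. The claim now follows from (4) and uniqueness.

(c) For any $w'\ne0$ and any unit $\xi\in\mathfrak s_{\rm sym}$,
$$\sigma_{w'}(\xi)\ge\langle m(w'),\xi\rangle\ge-\|m(w')\|.$$
So the least slope of $w$ is at least $-\|m(w')\|$ for every $w'\in Sw$. By continuity, the same holds for every nonzero $w'$ in the closure of $\mathbb R_{>0}Sw$. The vector $s(w^\lambda)^p$ lies in this closure, which proves sufficiency.

For necessity, let $\lambda=\mathrm{Ray}(w)$. By Facts 2 and 3, its connected centralizer is $C\times\exp(\mathbb R\lambda)$, where $C$ is self-adjoint and $\mathfrak c\perp\lambda$. For $p\in\mathfrak c_{\rm sym}$ and small $\epsilon>0$,
$$\sigma_w(\lambda+\epsilon p)=-c+\epsilon\,\sigma_{w^\lambda}(p),\qquad\|\lambda+\epsilon p\|=1+O(\epsilon^2).$$
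Optimality of $\lambda$ thus gives $\sigma_{w^\lambda}(p)\ge0$ for all such $p$.

Apply Lemma 1 to $C$ and $w^\lambda$. For some $p\in\mathfrak c_{\rm sym}$, possibly zero, $e^{tp}w^\lambda$ converges to a vector with closed $C$-orbit. The limit is nonzero by the last inequality, so it equals $(w^\lambda)^p$.

Choose $s\in C$ such that $w'=s(w^\lambda)^p$ is balanced for $C$. Dropping its orthogonal factor, we may take $s$ positive definite. We have $\lambda w'=-cw'$, so $m(w')$ is orthogonal to every eigenspace of $\operatorname{ad}\lambda$ with nonzero eigenvalue. It is also orthogonal to $\mathfrak c$, and $\langle m(w'),\lambda\rangle=-c$. Hence $m(w')=-c\lambda$. ∎

## C. Proof of Equivariance

We first show that one round replaces the ambiguity $H$ by a smaller group, up to an orthogonal factor.

**Lemma 4.** *Let $(x,\mathfrak l,\mathfrak u)$ be a state with $\mathfrak hx\ne0$.*

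*(i) A round is well defined, passes through (1) at most $d+1$ times, and produces a state with $\dim\mathfrak h'<\dim\mathfrak h$.*

*(ii) Let $h\in H$. Let $(a_1,\mathfrak l_1,\mathfrak u_1)$ and $(a_2,\mathfrak l_2,\mathfrak u_2)$ result from rounds on $(x,\mathfrak l,\mathfrak u)$ and $(hx,\mathfrak l,\mathfrak u)$. Then there is $k\in K_L$ with*
$$a_2ha_1^{-1}\in kH_1,\qquad\mathfrak l_2=k\mathfrak l_1k^{-1},\qquad\mathfrak u_2=k\mathfrak u_1k^{-1},$$
*where $H_1$ is the connected group with Lie algebra $\mathfrak l_1+\mathfrak u_1$.*

*Proof.* Since $H$ is connected, $x+N$ is the affine span of $Hx$. Also, $N_1$ is the span of $\mathfrak u(x+N)$. So $x+N$, $N$, $N_1$ and $N_2$ depend only on the orbit $Hx$, and they are $H$-stable. By Fact 1, each projection $\pi$ below commutes with $L$. Write
$$a_2ha_1^{-1}=\ell u,\qquad\ell\in L,\quad u\in\exp(\mathfrak u).$$

**Shift.** The linear equation is solvable because $\mathfrak ux+N_2=N$. For $v\in x+N$ and $\zeta\in\mathfrak u$,
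$$e^\zeta v\equiv v+\zeta x\pmod{N_2}. \tag{5}$$
The space $\mathfrak u'$ is unchanged if $x$ is replaced by another point of $x+N$. It is an ideal of $\mathfrak h$, since $[\xi,\zeta]x=\xi\zeta x-\zeta\xi x\in N_2$ for $\xi\in\mathfrak h$ and $\zeta\in\mathfrak u'$. It is smaller than $\mathfrak u$ because $N_2\neq N$ by Fact 5.

The set $Z=\{v\in x+N:\pi v=0\}$ is a single coset of $N_2$, and it is $L$-stable. By (5), it contains both $a_1x$ and $a_2hx=\ell ua_1x$. Thus $ua_1x\in Z$, and (5) gives $u\in\exp(\mathfrak u')$. So (ii) holds with $k=I$.

**The case $N_1\ne N$.** We maintain three properties. The projection $\pi$ depends only on $Hx$. The vector $y=\pi x$ satisfies $\mathfrak ly\ne0$. Finally,
$$\pi(\ell'u'v)=\ell'\pi(v)\qquad(\ell'\in L,\ u'\in\exp\mathfrak u,\ v\in x+N). \tag{6}$$

Initially, (6) holds because $u'v-v\in N_1$. If $L$ fixed $y$, then $\pi$ would be constant on $Hx$ and would vanish on $N$, contrary to $N_1\ne N$.

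By (6), replacing $x$ by $hx$ moves $y$ within its $L$-orbit. So $Y$, $\mathfrak z$ and $S$ are the same for both inputs. Since $S$ is normal in $L$, the conditions $\mathfrak sy=0$ and "$Sy$ is closed" also agree. The group $\exp(\mathfrak z)$ rescales $\omega(y)$. Lemma 3(b) therefore shows that the two vectors $\lambda$ are $K_L$-conjugate, and hence equal if one is central. Both inputs thus enter the same case.

**Select.** The element $\lambda$ is central and does not lie in $\mathfrak z$. So it is not scalar on $Y$, and it has a nonzero eigenvalue there. The selected eigenspace is $L$-stable. The component of $y$ in it is nonzero, because $Ly$ spans $Y$, and this component is moved by $\lambda$. Hence the three properties persist.

The new $\mathfrak z$ contains both $\lambda$ and the old $\mathfrak z$. A commuting space of symmetric matrices has dimension at most $d$, so Select occurs at most $d$ times.

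**Scale.** Here $Y=\mathbb Ry$, and $L$ acts on it by a nontrivial positive character. So $a$ exists. The kernel of this character is $S\times\exp\{z\in\mathfrak z:zy=0\}$. It is connected, algebraic and self-adjoint, and its Lie algebra is $\mathfrak l'\ne\mathfrak l$.

By (6), $\ell$ maps a unit vector of $Y$ to a unit vector. So $\ell$ lies in this kernel, and (ii) holds with $k=I$.

**Balance.** Put $y_1=a_1y$. We claim the following. Suppose that $\ell'=ke^pe^z$, with $k\in K_L$, $p\in\mathfrak s_{\rm sym}$ and $z\in\mathfrak z$, and that $\ell'y_1$ is balanced. Then $py_1=0$.

Indeed, $y_1$ and $e^py_1$ are both balanced. So the convex function $t\mapsto\|e^{tp}y_1\|^2$ has zero derivative at $0$ and at $1$, and is constant between them. Its second derivative at $0$ is $4\|py_1\|^2$, which proves the claim.

First apply the claim to any $\ell'$ that preserves the line $\mathbb Ry_1$. All three factors of $\ell'$ then preserve the line, and so does its transpose. Thus $\mathfrak l_1$ is closed under transposition. It is the Lie algebra of an algebraic group, being a stabilizer.

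If $\xi\in\mathfrak s\cap\mathfrak l_1$, then $\xi y_1$ is both parallel and orthogonal to $y_1$, so it is zero. Since $\mathfrak sy_1\ne0$, we get $\mathfrak l_1\ne\mathfrak l$.

Now apply the claim to $\ell=ke^pe^z$. By (6), $\ell y_1=\pi(a_2hx)$, which is balanced. Hence $p,z\in\mathfrak l_1$ and $\ell u\in kH_1$. The vector $\ell y_1$ is a multiple of $ky_1$, so $\mathfrak l_2=k\mathfrak l_1k^{-1}$. Finally, $k$ normalizes $\mathfrak u$.

**Flag.** The centralizer $\mathfrak l'$ is algebraic and closed under transposition. It normalizes the Lie algebra $\mathfrak u'=\mathfrak l_{<0}+\mathfrak u$ and meets it trivially.

On each composition factor of $\mathbb R^d$ under $\mathfrak h$, the ideal $\mathfrak u$ acts as zero by Fact 5, and $\mathfrak l_{<0}$ acts nilpotently. So $\mathfrak u'$ consists of nilpotent matrices. Transposition exchanges the positive and negative eigenspaces of $\operatorname{ad}\lambda$. As $\lambda$ is not central, a positive eigenspace exists, and $\dim\mathfrak h'<\dim\mathfrak h$.

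Write $\ell=kqe^z$ with $k\in K_L$, $q\in P_\lambda$ and $z\in\mathfrak z$. Then $qe^zu\in H_1$. By (6) and Lemma 3(b), the second input produces $k\lambda k^{-1}$. This gives (ii). ∎

*Proof of Theorem 1.* Lemma 4(i) bounds the number of rounds. Each pass through (1) solves at most two programs. The spaces $N$ and $Y$ are found by repeatedly applying a basis of the relevant Lie algebra, and every other step is linear algebra.

Every instruction is expressed through matrix actions, transposition and inner products. So, for $k\in K$, applying $k$ to the point and conjugating $\mathfrak l$, $\mathfrak u$ and $a$ by $k$ turns a permitted round into a permitted round.

Consider runs on $x$ and on $gx$, and use primes for the second. We show by induction that after each round there are $k\in K$ and $h\in H$ with
$$\gamma'g\gamma^{-1}=kh,\qquad\mathfrak l'=k\mathfrak lk^{-1},\qquad\mathfrak u'=k\mathfrak uk^{-1}. \tag{7}$$
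Initially this holds because $G=KG^\circ$ and $K$ normalizes $\mathfrak l_0$ and $\mathfrak u_0$.

Assume (7). The current points are $\gamma x$ and $kh\gamma x$, so either both runs stop or both continue. If they continue, let $a$ and $a'$ be their next moves. Conjugating the second round by $k^{-1}$ gives a round on $(h\gamma x,\mathfrak l,\mathfrak u)$ with move $k^{-1}a'k$. By Lemma 4(ii),
$$k^{-1}a'k\,h\,a^{-1}=k_1h_1,\qquad k_1\in K_L\subset K,\quad h_1\in H_1 .$$
Therefore $(a'\gamma')g(a\gamma)^{-1}=kk_1h_1$, and the new Lie algebras are conjugate by $kk_1$. This completes the induction.

When the runs stop, the connected group $H$ fixes $\gamma x$, so (7) gives (3). In particular, $\gamma'gx=k\gamma x$. Conversely, $K$-equivalent normal forms come from $G$-equivalent inputs, since $K\subset G$. ∎

*Proof of Theorem 3(a).* Let $\gamma$ and $\gamma'$ be any outputs on $x$ and $gx$. By (3), $\gamma'=kh\gamma g^{-1}$ with $k\in K$ and $h\in G_{\hat x}^\circ$. We have $\Pi_{k\hat x}=k\Pi_{\hat x}k^{-1}$, and $h$ fixes the image of $\Pi_{\hat x}$ pointwise. Hence
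$$\gamma'^{-1}\Pi_{k\hat x}\phi(k\hat x)=g\gamma^{-1}h^{-1}\Pi_{\hat x}\phi(\hat x)=g\gamma^{-1}\Pi_{\hat x}\phi(\hat x).$$
This is equivariance. Taking $g=I$ gives independence of the choices. ∎

## D. On Certifying the Normal Form

*Proof of Theorem 2.* The verifier repeats the run. It computes $N$, $N_1$, $N_2$, $\pi$, $Y$, $\mathfrak z$, $\mathfrak s$ and the new Lie algebras by Gaussian elimination. Every eigendecomposition that it needs is supplied in the certificate and checked by multiplication.

**Membership in $L$.** At any stage, $\mathfrak l$ is the Lie algebra of the subgroup $L^\sharp\subset L_0$ that

- fixes the vectors $y$ of earlier Scale steps,
- preserves the lines $\mathbb R\,ay$ of earlier Balance steps, and
- commutes with the matrices $\lambda$ of earlier Flag steps.

Membership in $L^\sharp$ can be tested directly. An algebraic matrix group containing a positive definite matrix contains all its real powers. So a positive definite matrix lies in $L$ if and only if it lies in $L^\sharp$.

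**Shift, Scale and Balance.** For Shift, the certificate gives $\eta$, and $e^\eta$ is a polynomial in $\eta$. For Scale and Balance, it gives a positive definite $a$. Such a choice exists, since we may discard the orthogonal factor of any permitted $a$.

The verifier tests whether $\mathfrak sy=0$ and checks that $a\in L$. It then checks that $\|ay\|^2=1$ or $m(ay)=0$, as appropriate. By Lemma 1, the latter equation also proves that $Sy$ is closed.

**Flag and Select.** The certificate first gives a matrix $p$ as in Lemma 2. The verifier checks that $y$ has no component of positive eigenvalue, reads off $y_\infty$, and compares ranks. This proves that $Sy$ is not closed.

The certificate next gives $\lambda$ and the data of Lemma 3(c) for $w=\omega(y)$. It suffices to check that the positive definite matrix in these data lies in $L$, because $\exp(\mathfrak z)$ only rescales the vectors involved.

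It remains to evaluate the condition of Lemma 3(c) without forming exterior powers. Up to a scalar, $\omega(y)$ is the tensor product of the Plücker vectors of
$$E_1=\operatorname{im}A_y^*\subset\mathfrak s^*\qquad\text{and}\qquad E_2=\operatorname{im}A_y\subset Y .$$
Let $w$ be any tensor represented in this way by a pair of subspaces.

- A group element acts on $w$ by moving the two subspaces.
- The component $w^p$ is represented by the limits of $e^{tp}E_1$ and $e^{tp}E_2$. To compute one, put a basis of $E_i$ in echelon form in an eigenbasis of $p$, ordered by decreasing eigenvalue. Then keep the leading eigencomponent of each basis vector.
- The slope $\sigma_w(p)$ is the sum of the eigenvalues of these leading components.
- The moment is given by $\langle m(w),\xi\rangle=\operatorname{tr}(Q_1\xi)+\operatorname{tr}(Q_2\xi)$, where $Q_i$ is the orthogonal projection onto $E_i$, and $\xi$ acts on $\mathfrak s^*$ and $Y$ respectively.

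Each computation takes polynomially many operations. Lemmas 1–3 show that every accepted step is permitted, and that every step can be performed with an accepted certificate. Finally, the verifier checks that $\mathfrak hx=0$ in the last state and that $\gamma$ is the product of the moves. ∎

For fixed $G$ and $V$, the accepted triples form a semialgebraic set. Semialgebraic choice (van den Dries, 1998, Ch. 6) therefore gives a semialgebraic, and in particular Borel, map $x\mapsto\gamma(x)$.

## E. On the Universality of the Architecture

*Proof of Theorem 3(b).* Take $\gamma$ to be Borel. Let $\nu$ be the law of $k\hat x$, where $x\sim\mathbb P$ and $k$ is an independent Haar-random element of $K$. Then $\nu$ is $K$-invariant.

Fix $\delta>0$. Choose $R$ so that the $K$-invariant set
$$B=\{v:\|v\|\le R,\ \|f(v)\|\le R\}$$
has measure at least $1-\delta$. Choose a bounded continuous map $\psi$ within $\delta^2$ of $f\mathbf 1_B$ in $L^1(\nu)$. Averaging over $K$ makes $\psi$ equivariant and does not increase this distance.

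Choose $\phi$ in the given family within $\delta$ of $\psi$ on the ball of radius $R$. By Markov's inequality, $\|\phi-f\|\le2\delta$ outside a set of $\nu$-measure at most $2\delta$. This error is $K$-invariant, so the same bound holds under the law of $\hat x$.

Since $f$ is $G$-equivariant, $\gamma(x)f(x)=f(\hat x)=\Pi_{\hat x}f(\hat x)$. So, with probability at least $1-2\delta$,
$$\|F_\phi(x)-f(x)\|_x=\|\Pi_{\hat x}(\phi(\hat x)-f(\hat x))\|\le2\delta .$$
The left side is constant on $G$-orbits. This gives the second inequality of the theorem once $2\delta\le\varepsilon$.

For the first, choose $M\ge1$ so that the operator norm of $\gamma(x)^{-1}$ on $W$ is at most $M$ with probability at least $1-\varepsilon/2$. Taking $\delta=\varepsilon/(4M)$ gives both inequalities with probability at least $1-\varepsilon$. ∎

*Proof of Proposition 4.* In each case we find points $x,x'$ in different orbits on which all members of the family agree. Orbits are $\sigma$-compact, hence Borel. The indicator of $Gx$ then cannot be approximated under the uniform distribution on $\{x,x'\}$.

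For (a), take $x'\in\overline{Gx}\setminus Gx$.

For (b), recall that $SL(2,\mathbb Z)$ acts ergodically on $\mathbb R^2$ with Lebesgue measure (Zimmer, 1984, §2.2). Each Borel invariant function is therefore constant almost everywhere. So all members of a countable family are constant on one common set of full measure. Orbits are countable, so this set meets two of them. ∎
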